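# Approximate Learning Equilibrium in Large Anonymous Games with Private Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ players who repeatedly play an anonymous game with $K$ actions and costs in $[0,1]$. Each player has her own cost function, which is arbitrary and initially unknown to everyone, herself included. After each stage she sees all the actions and only her own cost. We construct a learning $\epsilon$-equilibrium for the class of all such games with $\epsilon=O(K\sqrt{\ln n/n})$. We also prove that $\epsilon=\Omega(\sqrt{K/n})$ is necessary when $2\le K\le n$ and $n\ge4$. Thus, for fixed $K$, the optimal $\epsilon$ is $n^{-1/2}$ up to a factor $O(\sqrt{\ln n})$. For resource selection games with player-specific nondecreasing costs the corresponding bounds are $O(\sqrt{K\ln n/n})$ and $\Omega(K/n)$, and polynomially many stages suffice. Whenever the upper bounds are below 1, the same algorithms approach the optimal social cost if the game happens to be symmetric.

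## 1. Introduction

A game is *anonymous* if the cost of each player is determined by her own action and by the number of players who take each action. Different players may value these numbers in unrelated ways. The leading example is a *player-specific resource selection game* (Milchtaich 1996): the actions are resources, and each player has her own nondecreasing cost function for each resource. An ordinary resource selection game is the special case in which these functions are common to all players.

When the costs are unknown and the game is repeated, the players need learning algorithms, and they need a reason to follow them. A *learning equilibrium* (Brafman & Tennenholtz 2004) is a profile of algorithms from which no unilateral deviation pays, whichever game is the true one. Ashlagi, Monderer, and Tennenholtz (2007) constructed a socially optimal learning $\epsilon$-equilibrium for ordinary resource selection games under *partial monitoring*, where actions are public and costs are private. There are similar results for two-person symmetric games (Brafman & Tennenholtz 2005) and for symmetric congestion games (Tennenholtz & Zohar 2009).

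These constructions depend on symmetry, because the punishers find out what hurts a deviator by experiencing it themselves. Without symmetry a player can act as if her costs were different and never be contradicted. Learning equilibria then need not exist, in general games (Brafman & Tennenholtz 2004) or in congestion games (Tennenholtz & Zohar 2009). For heterogeneous multi-player bandits, Boursier and Perchet (2020) showed that equilibrium is incompatible with the optimal assignment, and they adopted a weaker benchmark.

We show that a large population can take the place of symmetry, and we bound how large it has to be. Assume costs in $[0,1]$, partial monitoring, $n\ge 4$ and $2\le K\le n$. The following bounds hold for learning $\epsilon$-equilibria.

| Class of games | Attainable $\epsilon$ | Necessary $\epsilon$ |
|---|---|---|
| All anonymous games | $O(K\sqrt{\ln n/n})$ | $\Omega(\sqrt{K/n})$ |
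| Player-specific resource selection | $O(\sqrt{K\ln n/n})$ | $\Omega(K/n)$ |

The first row determines the optimal exponent of $n$. It needs no continuity or monotonicity, so one player may change everybody's cost from 0 to 1. By the second row, $\epsilon$ can tend to zero in resource selection if $n/(K\ln K)\to\infty$, and only if $n/K\to\infty$. The algorithms use no mediator, payments or private channels. When the attainable bound is below 1, they also approach the optimal social cost in every symmetric game of the class, without being told that it is symmetric. We show that this last guarantee cannot be extended to all games of the class.

The closest work on arbitrary private preferences concerns mediators in one-shot games (Kearns et al. 2014; Rogers & Roth 2014; Cummings et al. 2015). There the players know their own costs, a trusted party is available, and each player is assumed to have little influence on the others. For influence $O(1/n)$ and fixed dimension, Cummings et al. obtain error $\tilde O(n^{-1/3})$ in aggregative games while also optimizing a linear objective. We borrow their idea of selecting an approximate fixed point of the aggregate in a way that is insensitive to any one report. Learning dynamics for large anonymous games were studied by Kash, Friedman, and Halpern (2011), whose concern is convergence under a Lipschitz condition.

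The standard way to make influence small in an anonymous game is to let every player tremble with probability $\delta$ (Goldberg & Turchetta 2017; Cheng, Diakonikolas, & Stewart 2017). The remaining influence has order $\sqrt{K/(\delta n)}$ (Peretz, Schreiber, & Schulte-Geers 2020), so the two errors add up to order $n^{-1/3}$ at best. To reach $n^{-1/2}$ we use the repetition. The noise is drawn publicly and enforced by a threat, in which the punishers forecast the deviator's action and cancel its first-order effect on the loads.

## 2. Background: learning equilibrium under partial monitoring

Let $N=\{1,\dots,n\}$ be the set of players and $R=\{1,\dots,K\}$ the set of actions, with $n,K\ge2$. We write $\Delta$ for the set of mixed actions, $e_k$ for the $k$-th unit vector, $\mathbf 1$ for the all-ones vector, and $\mathrm{TV}$ for total variation distance. A game $G$ gives each player $i$ a cost function $c^i$ with values in $[0,1]$. Its optimal social cost $S(G)$ is the least sum of costs over all action profiles.

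A game from a known class $\mathcal M$ is played at stages $1,2,\dots$. Initially a player knows only $\mathcal M$, $n$, $K$ and her own index. Moves are simultaneous, and players randomize independently. After each stage a player observes the action profile and her own exact cost. For a strategy profile $\mathbf f$, let $C^i(G,\mathbf f,t)$ be the expected average cost of $i$ over the first $t$ stages.

**Definition 1** *A profile $\mathbf f$ is a learning $\epsilon$-equilibrium in $\mathcal M$ with convergence time $T$ if*
$$C^i(G,\mathbf f,t)\le C^i(G,(g_i,\mathbf f_{-i}),t)+\epsilon$$
*for all $t\ge T$, $G\in\mathcal M$, $i\in N$ and strategies $g_i$.*

This is the definition of Ashlagi, Monderer, and Tennenholtz (2007). The deviation may be tailored to the true game. Convergence time counts stages; we make no claim about the computation done within a stage.

## 3. Anonymous Games

A *load vector* lists how many players take each action. Let $Y$ be the set of load vectors of $n-1$ players. In an anonymous game, a player with cost function $c$ pays $c(k,y)$ when she plays $k$ and the others form $y\in Y$. Let $\mathcal A$ be the class of all anonymous games. Let $\mathcal P\subset\mathcal A$ be the class in which every cost function has the form $c(k,y)=c_k(y_k+1)$, with each $c_k$ nondecreasing. A game is *symmetric* if all players have the same cost function.

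An *entry* is an argument of a cost function, and $L$ denotes the number of entries.

- In $\mathcal A$ an entry is a pair $(k,y)$, so $L=K|Y|\le Kn^{K-1}$. It is *interior* if all coordinates of $y$ are positive.
- In $\mathcal P$ an entry is a pair $(k,l)$ with $1\le l\le n$, so $L=nK$. It is *interior* if $2\le l\le n-1$.

The *report* $\hat c$ of $c$ is its restriction to the interior entries, rounded down to multiples of $1/n$. For a distribution $\sigma$ over action profiles, $c[i,\sigma]$ denotes the expected cost of player $i$ under $\sigma$ if her cost function is $c$.

**Definition 2** *A $\gamma$-scheme for $\mathcal M\in\{\mathcal A,\mathcal P\}$ consists of a finite set $Z$ of targets, benchmarks $F(c,z)\in[0,1]$, a distribution $\pi_m$ on $Z$ for each report profile $m$, and distributions $\sigma_{m,z}$ over action profiles, with the following properties. Here $c$ ranges over the cost functions allowed in $\mathcal M$.*

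*(a) If $m$ and $m'$ differ in one report, then $\mathrm{TV}(\pi_m,\pi_{m'})\le\gamma$.*

*(b) For every $m$, with $\pi_m$-probability at least $1-n^{-3}$ the target $z$ is* good *for $m$. This means that for all $i$ and $c$,*
$$c[i,\sigma_{m,z}]\ge F(c,z)-\gamma,\qquad\text{and}\qquad c[i,\sigma_{m,z}]\le F(c,z)+\gamma\ \text{ if }\hat c=m^i .$$

*(c) For all $z$ and $i$ the other players have a punishment, depending only on $z$, $i$ and the observed actions, with the following guarantee. For every $c$, every $t$ and every behavior of $i$, her expected total cost over $t$ stages is at least $tF(c,z)-\sqrt{2Lt}$.*

Both of our schemes use the following procedure.

#### Seating

*Input:* a load vector $X$ of $n$ players and a request $b_i\in R$ for each player.

*Process:* let $d_k$ be the number of requests for $k$. A uniformly random set of $\min(d_k,X_k)$ of these requesters is admitted to $k$. The refused players fill the remaining places, so that the final load vector is exactly $X$.

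### 3.1 A scheme for all anonymous games

Let $z\in\mathbb R^K$ have sum $n$ and coordinates at least 2. For $q\in\Delta$ define the multinomial distribution
$$Q_{z,q}=\mathrm{Mult}\Big(n-1,\frac{z-q}{n-1}\Big).$$
It describes $n-1$ independent players who compensate for one player using $q$. Our first lemma says that the total load then hardly depends on $q$. Estimates of this kind are known in multinomial approximation (Loh 1992); we give a direct proof.

**Lemma 1** Suppose $z_k\ge2s$ for all $k$, where $s\ge1$. If $b\sim q$ and $y\sim Q_{z,q}$ are independent, then the law of $e_b+y$ is within total variation $1/s$ of $\mathrm{Mult}(n,z/n)$.

*Proof.* Put $\mu=z/n$, $n'=n-1$ and $h(k)=q_k/\mu_k-1$. Then $E_\mu h=0$ and $v:=E_\mu h^2\le n/(2s)$. Place the player who uses $q$ at a uniformly random position among the $n$ players. The resulting sequence of actions has density
$$\ell(a)=\frac1n\sum_j(1+h(a_j))\prod_{l\ne j}\Big(1-\frac{h(a_l)}{n'}\Big)$$
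with respect to $\mu^{\otimes n}$. Let $u=v/n'\le1/s$. Separating the diagonal and off-diagonal terms of $\ell^2$ gives
$$E\ell^2=\Big(1+\frac u{n'}\Big)^{n'-1}\,\frac{(1+n'u)(1+u/n')+n'(1-u)^2}{n}
=\Big(1+\frac u{n'}\Big)^{n'-1}\Big(1+u^2-\frac{n'-1}{n'}u\Big)\le e^{u^2}.$$
The distance is therefore at most $\frac12\sqrt{e^{u^2}-1}\le u$. Passing from sequences to load vectors cannot increase it. $\square$

**Lemma 2** If $K\sqrt{\ln n/n}$ is below a sufficiently small absolute constant, then $\mathcal A$ has a $\gamma$-scheme with $\gamma=O(K\sqrt{\ln n/n})$.

*Proof.* Put $\lambda=\ln n$, $s=\lceil\sqrt{n\lambda}\rceil$, $\eta=Ks/n$ and $\theta=1-2\eta$. Then $K\lambda\le\eta s$. Since $\eta$ is small, we have $\theta\ge1/2$, $s\ge32\lambda$ and $1/n\le1/s\le\eta$. We show that $\gamma=O(\eta)$.

*Targets and benchmarks.* Let $\bar Z$ be the set of real vectors with sum $n$ and coordinates at least $2s$. Let $Z$ consist of its points whose coordinates are multiples of $n^{-2}$, so $|Z|\le n^{3K}$. Define
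$$U(c,q,z)=E_{k\sim q,\;y\sim Q_{z,q}}\,c(k,y),\qquad F(c,z)=\min_{q\in\Delta}U(c,q,z).$$
Extend reports by zero to the non-interior entries. Under $Q_{z,q}$ some coordinate vanishes with probability at most $Ke^{-(2s-1)}\le1/n$. This gives the first inequality below. The second follows by coupling the $n-1$ draws.
$$|U(c,q,z)-U(\hat c,q,z)|\le\tfrac2n,\qquad |U(c,q,z)-U(c,q,z')|\le\tfrac12\|z-z'\|_1. \tag{1}$$

*Choosing the target.* Given $m$, let
$$B_i(z)=\{q\in\Delta: U(m^i,q,z)\le F(m^i,z)+1/n\},$$
$$\mathrm{err}_m(z)=\min_{D\in\sum_i\mathrm{conv}B_i(z)}\ \max_k\,(2s+\theta D_k-z_k).$$
We use the exponential mechanism (McSherry & Talwar 2007):
$$\pi_m(z)\propto e^{-\beta\,\mathrm{err}_m(z)},\qquad \beta=6K\lambda/s\le6\eta .$$
Changing one report changes $\mathrm{err}_m$ by at most 1. Hence $\pi_{m'}\ge e^{-2\beta}\pi_m$, and the distance in (a) is at most $12\eta$.

By Kakutani's theorem, the correspondence
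$$z\mapsto 2s\mathbf 1+\theta\sum_i\mathrm{conv}\,\arg\min_qU(m^i,q,z)$$
has a fixed point $z^*\in\bar Z$. Round it to $z\in Z$ with $\|z-z^*\|_\infty\le n^{-2}$. By (1), each minimizer for player $i$ at $z^*$ belongs to $B_i(z)$, so $\mathrm{err}_m(z)\le1$. Consequently
$$\pi_m(\mathrm{err}_m>s)\le n^{3K}e^{-\beta(s-1)}\le n^{-3}.$$
For (b) it suffices to construct $\sigma_{m,z}$ when $\mathrm{err}_m(z)\le s$. For other targets it is arbitrary.

*The distribution $\sigma_{m,z}$.* If $\mathrm{err}_m(z)\le s$, there are independent, finitely supported random vectors $q^i\in B_i(z)$ such that $D=\sum_iEq^i$ satisfies
$$z_k\ge s+\theta D_k\quad\text{for all }k. \tag{2}$$
Draw these vectors and, independently, $X\sim\mathrm{Mult}(n,z/n)$. Then draw the requests independently, with
$$P(b_i=k\mid q^i,X)\ \propto\ \frac{q^i_kX_k}{z_k-q^i_k}.$$
If all these weights vanish, put $b_i=1$. Let $\sigma_{m,z}$ be the law of the outcome of Seating.

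The displayed rule is the conditional law of $b$ given $e_b+y=X$ in Lemma 1. Hence, given $q^i$, the pair $(b_i,X-e_{b_i})$ is within total variation $1/s$ of $q^i\otimes Q_{z,q^i}$. We show below that every player is refused with probability $O(\eta)$. It then follows that for every $c$,
$$\big|\,c[i,\sigma_{m,z}]-E\,U(c,q^i,z)\,\big|=O(\eta).$$
We always have $U(c,q^i,z)\ge F(c,z)$. If $\hat c=m^i$, then (1) gives $U(c,q^i,z)\le F(c,z)+5/n$. These facts prove (b).

*The probability of refusal.* By Chernoff's bound, with probability at least $1-2Kn^{-3}$ we have $|X_k-z_k|\le3\sqrt{\lambda z_k}$ for all $k$. Fix such an $X$, and put $\delta_k=4\sqrt{\lambda/z_k}\le1/2$. Then $|X_k/(z_k-q_k)-1|\le\delta_k$ for all $q\in\Delta$, and so
$$P(b_i=k\mid q^i,X)\le\frac{q^i_k(1+\delta_k)}{1-\sum_lq^i_l\delta_l}\le q^i_k\Big(1+\delta_k+3\sum_lq^i_l\delta_l\Big).$$
Fix $k$ and put $w_l=\sum_iE[q^i_kq^i_l]$. Then $\sum_lw_l=D_k$, and $w_l\le D_l\le2z_l$ by (2). Therefore $w_l\delta_l\le6\sqrt{\lambda w_l}$ and $D_k\delta_k\le6\sqrt{\lambda D_k}$. By Cauchy–Schwarz,
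$$E[d_k\mid X]\le D_k+24\sqrt{K\lambda D_k}\le D_k+34\sqrt{K\lambda z_k}\le36z_k .$$
Given $X$, the requests are independent. By Bernstein's inequality, $d_k$ exceeds its conditional mean by $20\sqrt{\lambda z_k}$ with probability at most $n^{-3}$. Outside this event, (2) gives
$$\theta d_k-X_k\le57\sqrt{K\lambda z_k}-s\le\frac{57^2K\lambda z_k}{4s}=O(\eta)X_k,$$
where we used $K\lambda\le\eta s$ and $X_k\ge z_k/2$. Thus, except with probability $3Kn^{-3}$, we have $X_k\ge(1-O(\eta))d_k$ for every $k$. This is the required bound.

*The punishment.* We use approachability (Blackwell 1956), in a form close to the deterministic calibration of Kakade and Foster (2004). The punishers keep a vector $W\in\mathbb R^L$, initially zero. At each stage they select, by a common rule, a forecast $q$ that maximizes $q'\mapsto\langle W,q'\otimes Q_{z,q}\rangle$ over $\Delta$. Such a $q$ exists by Kakutani's theorem. Each punisher independently plays $(z-q)/(n-1)$. When they see the deviator play $k$, they add
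$$r=(e_k-q)\otimes Q_{z,q}$$
to $W$. By the choice of $q$ we have $\langle W,r\rangle\le0$ before the update, and $\|r\|_2^2\le2$. Hence $\|W\|_2^2\le2t$ after $t$ stages.

Given the past and her current action $k$, the deviator's expected cost is
$$U(c,q,z)+\langle c,r\rangle\ge F(c,z)+\langle c,r\rangle .$$
Summing over stages and using $\|c\|_2\le\sqrt L$ proves (c). $\square$

### 3.2 A scheme for player-specific resource selection games

With nondecreasing costs, loads can serve as prices, as in Bogomolnaia and Moulin (2023). The next lemma is a version of the uniqueness of equilibrium loads in nonatomic crowding games (Milchtaich 2000).

**Lemma 3** Let $J\subseteq N$, $\theta>0$ and $\xi\in\mathbb R^K$. Let $\phi^j_k:\mathbb R\to\mathbb R$ be continuous and strictly increasing for $j\in J$ and $k\in R$. There is exactly one vector $z$, called the *clearing vector*, of the form $z=\xi+\theta\sum_{j\in J}q^j$ with each $q^j\in\Delta$ supported on $\arg\min_k\phi^j_k(z_k)$.

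*Proof.* Existence follows from Kakutani's theorem. Suppose $z\ne z'$ both clear, with mixed actions $q^j$ and $q'^j$. They have the same sum, so $I=\{k:z'_k>z_k\}$ is nonempty. If $q'^j_k>0$ for some $k\in I$, then for every $l\notin I$,
$$\phi^j_k(z_k)<\phi^j_k(z'_k)\le\phi^j_l(z'_l)\le\phi^j_l(z_l),$$
and hence $q^j(I)=1$. Thus $q'^j(I)\le q^j(I)$ for all $j$. This gives $\sum_{k\in I}z'_k\le\sum_{k\in I}z_k$, a contradiction. $\square$

**Lemma 4** If $\sqrt{K\ln n/n}$ is below a sufficiently small absolute constant, then $\mathcal P$ has a $\gamma$-scheme with $\gamma=O(\sqrt{K\ln n/n})$.

*Proof.* Put
$$w=\sqrt{\frac n{K\ln n}},\qquad M=\lceil2w\ln n\rceil,\qquad\theta=\frac{n-2K}{n+2M(K-1)} .$$
Then $1-\theta\le4KM/n\le12/w$. We show that $\gamma=O(1/w)$.

*Targets and benchmarks.* Interpolate costs and reports linearly between integer loads, and extend reports as constants on either side of $[2,n-1]$. Put $\phi^j_k(x)=m^j_k(x)+x/n^2$. If $m^j=\hat c$, then $|\phi^j_k-c_k|\le1/n$ on $[2,n-1]$.

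Draw $g_1,\dots,g_{K-1}$ independently from $\{0,\dots,2M\}$, with probabilities proportional to $e^{-|g_k-M|/w}$. Put $g_K=2M(K-1)-\sum_{k<K}g_k$, which is nonnegative. Let $z(g)$ be the clearing vector for $J=N$ and $\xi=2\cdot\mathbf 1+\theta g$. Its sum is $n$, and its coordinates lie in $[2,n-2]$. Let $\pi_m$ be its law, let $Z$ be the finite set of its values over all $m$ and $g$, and put
$$F(c,z)=\min_kc_k(z_k).$$

*Property (a).* Fix $i$. For each $g$, let $\zeta(g)$ be the clearing vector for $J=N\setminus\{i\}$ and $\xi=2\cdot\mathbf 1+\theta(g+e_K)$. It does not depend on $m^i$. Let $k(g)$ be the least minimizer of $\phi^i_k(\zeta_k(g))$, and put $\psi(g)=g+e_K-e_{k(g)}$.

Let $\Gamma$ be the event that $g_k\ge1$ for all $k<K$. Its probability is at least $1-Ke^{-M/w}\ge1-1/n$. For $g\in\Gamma$, the vector $\psi(g)$ is a possible draw, and $P(\psi(g))\ge e^{-1/w}P(g)$. Giving player $i$ the pure action $k(g)$ shows, by uniqueness, that
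$$z(\psi(g))=\zeta(g).$$
In particular $\psi(g)$ determines $\zeta(g)$, hence $k(g)$, and hence $g$. So $\psi$ is injective on $\Gamma$, and for every $Z'\subseteq Z$,
$$\pi_m(Z')\ge e^{-1/w}\,P\big(g\in\Gamma,\ \zeta(g)\in Z'\big).$$
The right side is a measure of mass at least $1-1/w-1/n$ that does not depend on $m^i$. This proves (a).

*Property (b).* We make every $z$ in the support of $\pi_m$ good. Choose $g$ and $(q^j)$ for which $z$ clears, and put $D=\sum_jq^j$. Transportation polytopes with integer bounds have integer vertices. We can therefore draw, independently of each other,

- a load vector $X$ with $EX=z$ and $X_k\in\{\lfloor z_k\rfloor,\lceil z_k\rceil\}$ for all $k$;
- a profile of requests with $P(b_j=k)=q^j_k$ and $d_k\le\lceil D_k\rceil$ for all $j,k$.

Let $\sigma_{m,z}$ be the law of the outcome of Seating. Since $X_k\ge1+\theta D_k\ge\theta d_k$, each player is refused with probability at most $1-\theta$. Hence $c[i,\sigma_{m,z}]$ is within $1-\theta$ of $\sum_kq^i_kc_k(z_k)$. This sum is at least $F(c,z)$, and it is at most $F(c,z)+2/n$ when $\hat c=m^i$.

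*Property (c).* We have $\sum_k(\lceil z_k\rceil-1)\le n-1$. So the punishers can keep at least $\lceil z_k\rceil-1$ of their number on each resource $k$. The deviator then pays at least $F(c,z)$ at every stage. $\square$

In both schemes $\log|Z|$ is polynomial in $n$ and $L$. Finally, we replace distributions by deterministic schedules, so that any departure is visible.

**Observation 1** For every distribution $\sigma$ over profiles there is a list of $\Lambda=n^4L$ profiles such that, for all $i$ and $c$, the average cost of $i$ along the list is within $1/n$ of $c[i,\sigma]$.

*Proof.* Sample the list independently from $\sigma$. For each player, the expected total variation distance between the empirical and true laws of her entry is at most $\frac12\sqrt{L/\Lambda}$. The sum of these expectations over all players is below $1/n$, so some list works. $\square$

## 4. An outline of the LE-AG algorithm

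The algorithm takes a $\gamma$-scheme for $\mathcal A$ or $\mathcal P$ as a parameter. Randomized exploration against an adversary, and rotation through an optimal profile, are ideas from the LE-RS algorithm of Ashlagi, Monderer, and Tennenholtz (2007).

##### On-path

The players first learn their interior entries, in a way that one deviator cannot block. They announce their reports through their actions. They then draw a target $z$ and a proposer by a jointly controlled lottery (Aumann & Maschler 1995). The target fixes a benchmark $F(c^i,z)$ for each player, and a default schedule that meets the benchmarks up to a small error.

Next the players learn their remaining entries. The proposer suggests the rotation that would be optimal if everyone shared her costs. The rotation is played if all accept it, and otherwise the default schedule is played.

##### Off-path

Before $z$ is drawn no attempt is made to detect deviations. One player has little effect on the law of $z$, so none is needed. Afterwards, a player who departs from a schedule is held to her true benchmark. The punishers can do this without knowing what that benchmark is.

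## 5. The LE-AG algorithm in full

All ties and choices are resolved by fixed common rules. A player sends the bit 0 by playing action 1 and the bit 1 by playing any other action. Messages have fixed lengths, and an invalid message is read as a fixed valid one. During communication, a player with nothing to send plays action 1.

**Exploring.** Put $T_1=\lceil nL\ln(n^4L)\rceil$.

- In $\mathcal A$: for each $y\in Y$ with positive coordinates, play the mixed action $y/(n-1)$ for $T_1$ stages.
- In $\mathcal P$: for each interior $(k,l)$, for $T_1$ stages play $k$ with probability $(l-1)/(n-1)$, and otherwise play a fixed different resource.

**Reporting.** Each player $i$ sends $\hat c^i$. If she has missed an interior entry, she sends a fixed report. Let $m$ be the resulting profile.

**Drawing.** For $\lceil\log_2(n^4|Z|)\rceil$ stages, each player sends a fresh uniform bit. The parity of the $n$ bits of a stage is a public bit. The public bits are mapped to a pair $(z,p)\in Z\times N$. The map is chosen so that uniform bits give a law within total variation $n^{-3}$ of $\pi_m\otimes\mathrm{Unif}(N)$.

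**Touring.** The players follow a fixed list of at most $nL$ profiles, in which each player meets each entry.

**Proposing.** Player $p$ sends a profile that minimizes social cost in the game where everyone has cost function $c^p$. The *rotation* is the list of its $n$ cyclic shifts among the players.

**Voting.** Player $i$ accepts if and only if her average cost along the rotation is at most $F(c^i,z)+\gamma$.

**Playing.** If all accept, the players repeat the rotation forever. Otherwise they repeat forever the list given by Observation 1 for $\sigma_{m,z}$.

**Punishing.** Suppose that a player departs from the prescribed profile during Touring or Playing. From the next stage on, the others use punishment (c) against her, with target $z$. If several depart at once, the one with the least index is punished. The punished player's own actions may be specified arbitrarily.

## 6. Analysis

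**Theorem 1** *There is an absolute constant $C$ for which the following holds. Let either*
$$\mathcal M=\mathcal A\ \text{ and }\ \epsilon=CK\sqrt{\ln n/n},\qquad\text{or}\qquad\mathcal M=\mathcal P\ \text{ and }\ \epsilon=C\sqrt{K\ln n/n},$$
*and suppose $\epsilon<1$. Then the profile $\mathbf f$ in which all players use LE-AG is a learning $\epsilon$-equilibrium in $\mathcal M$, with convergence time $T$ polynomial in $n$ and $L$. Moreover, for every symmetric $G\in\mathcal M$ and every $t\ge T$,*
$$\sum_iC^i(G,\mathbf f,t)\le S(G)+4/n^2 .$$

If $\epsilon\ge1$, every profile is a learning $\epsilon$-equilibrium. The time $T$ is polynomial in $n$ and $K$ for $\mathcal P$. For $\mathcal A$ it is polynomial in the size of the cost tables, and so polynomial in $n$ when $K$ is fixed.

*Proof.* For large $C$, the condition $\epsilon<1$ lets us take a $\gamma$-scheme from Lemma 2 or Lemma 4. Let $T_0$ be the number of stages before Playing. Choose $T$ so that
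$$\frac{T_0+\Lambda+1}{t}+\sqrt{\frac{2L}t}\le n^{-3}\qquad\text{for all }t\ge T. \tag{3}$$
Both $T_0$ and $T$ are polynomial in $n$ and $L$. Fix $G$, a player $i$, and $t\ge T$.

**Claim 1:** Whatever $i$ does, with probability at least $1-n^{-3}$ all conforming players send their true reports.

Consider $\mathcal A$, a conforming player $j$, and an interior entry $(k,y)$. At a stage devoted to $y$, condition on the past and on the current action $a$ of the deviator. If nobody deviates, let any player other than $j$ take that role. The remaining $n-2$ players form $y-e_a$ with probability
$$\mathrm{Mult}\Big(n-2,\frac y{n-1}\Big)(y-e_a)=\mathrm{Mult}\Big(n-1,\frac y{n-1}\Big)(y)\ge\frac1{|Y|}.$$
The inequality holds because $y$ is a mode of the second distribution: the probability of any $y'$, divided by that of $y$, is $\prod_l y_l!\,y_l^{\,y'_l-y_l}/y'_l!\le1$. Independently, $j$ plays $k$ with probability at least $1/n$. She therefore meets the entry with conditional probability at least $1/(nL)$.

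In $\mathcal P$ the same calculation applies to the two categories "$k$" and "not $k$", with $y=(l-1,n-l)$. In either class a given entry is missed with probability at most $(n^4L)^{-1}$. A union bound over players and entries proves the claim.

Moves are simultaneous and at least one player conforms. Hence the public bits are uniform and independent of everything that precedes Drawing.

Let $A_j(p)$ be the average cost of $j$ along the rotation proposed by a conforming player $p$. Define
$$V(z,p)=\begin{cases}\min\{A_i(p),F(c^i,z)\}&\text{if }A_j(p)\le F(c^j,z)+\gamma\text{ for all }j\ne i,\\ F(c^i,z)&\text{otherwise.}\end{cases}$$
This function depends on the true game and not on the reports. Let $m^*$ be the profile of true reports, and let $\bar V$ be the mean of $V$ under $\pi_{m^*}\otimes\mathrm{Unif}(N)$.

**Claim 2:** $C^i(G,\mathbf f,t)\le\bar V+\gamma+1/n+4n^{-3}$.

Suppose $m=m^*$ and $z$ is good. If all accept, the average cost of $i$ along the rotation is $A_i(p)\le V(z,p)+\gamma$. If somebody rejects, then $V(z,p)=F(c^i,z)$. This is also true when $i$ alone rejects, since then $A_i(p)>F(c^i,z)$. Her average along the default list is then at most $V(z,p)+\gamma+1/n$, by (b) and Observation 1.

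There are four other sources of error: failed exploration, the rounding in Drawing, a target that is not good, and the stages outside complete repetitions of the list. Each contributes at most $n^{-3}$.

**Claim 3:** For every $g_i$, we have $C^i(G,(g_i,\mathbf f_{-i}),t)\ge\bar V-2\gamma-2/n-4n^{-3}$.

Let $\mathcal E$ be the event that the other players report correctly, $z$ is good for $m$, and $p\ne i$. When the others report correctly, $m$ differs from $m^*$ in at most one coordinate. By Claim 1, (a) and (b),
$$E[\mathbf 1_{\mathcal E}\,V(z,p)]\ge\bar V-\gamma-1/n-3n^{-3}. \tag{4}$$

Fix a history in $\mathcal E$ at the end of Drawing, and put $v=\max\{0,V(z,p)-\gamma-1/n\}$. If Playing is reached, Touring was completed, so the other players know their costs exactly. The proposal and their votes are then those in the definition of $V$. The rotation can be played only if they all accept, and in that case $A_i(p)\ge v$. By (b), the default list also costs $i$ at least $v$ on average, whatever she reported.

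Let $\tau$ be the first stage at which $i$ departs during Touring or Playing, or $t$ if she has not departed by then. Her total cost through stage $\tau$ is at least $v(\tau-T_0-\Lambda-1)$. Since $F(c^i,z)\ge v$, property (c) shows that her conditional expected cost over the remaining stages is at least $v(t-\tau)-\sqrt{2Lt}$. By (3), her expected average cost given the fixed history is at least $v-n^{-3}$. Costs are nonnegative outside $\mathcal E$, so (4) proves the claim.

By Claims 2 and 3, a deviation gains at most $3\gamma+3/n+8n^{-3}$. This is at most $\epsilon$ when $C$ is large.

Finally, let $G$ be symmetric with cost function $c$, and let everyone conform. With probability at least $1-3n^{-3}$ we have $m=m^*$ and $z$ is good. In that case, for every $j$,
$$A_j(p)=\frac{S(G)}n\le\frac1n\sum_ic[i,\sigma_{m,z}]\le F(c,z)+\gamma .$$
So all accept, and every stage of Playing has social cost $S(G)$. The failure event adds at most $3n^{-2}$ to the expected average social cost, and the first $T_0$ stages add at most $n^{-2}$. $\square$

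## 7. Lower bounds

Fix a learning $\epsilon$-equilibrium $\mathbf f$ in $\mathcal M$, with convergence time $T$. Let $P_G$ and $E_G$ refer to the profile played under $\mathbf f$ in $G$ at a uniformly random stage among the first $T$.

**Observation 2** (i) $E_G\,c^i\le\max_yc^i(k,y)+\epsilon$ for every $k$. (ii) If $G'\in\mathcal M$ differs from $G$ only in the cost function of $i$, and $c^i$ is her cost function in $G$, then $E_G\,c^i\le E_{G'}\,c^i+\epsilon$.

For (i), the player can always play $k$. For (ii), she can run her algorithm on the costs she would have paid in $G'$, which she computes from the observed actions.

A classical obstacle in two-player games is that each side can pretend to be committed to an action (Koren 1992; see also Hörner & Lovo 2009). In a large population the other players can mask such a conflict. We therefore stage it between teams that are too large to be masked, yet small enough for the individual errors $\epsilon$ to have a small sum.

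**Theorem 2** *Let $n\ge4$ and $r=\min\{K-1,\lfloor n/4\rfloor\}$.*

*(i) Every learning $\epsilon$-equilibrium in $\mathcal A$ has $\epsilon\ge10^{-4}\sqrt{r/n}$.*

*(ii) Every learning $\epsilon$-equilibrium in $\mathcal P$ has $\epsilon\ge r/(20n)$.*

*Both bounds hold regardless of convergence time and social cost.*

*Proof.* A player is *committed* to an action if she pays 0 for it and 1 for every other action. By Observation 2(i), she plays another action with probability at most $\epsilon$. Players not mentioned below are committed to $K$.

(i) Put $s=\lfloor\sqrt{n/r}\rfloor$, $\kappa=\epsilon s$ and $\alpha=1/200$. Then $2sr\le n\le4s^2r$. To each action $k\le r$ assign two teams of $s$ players, with all teams disjoint. Call the total load on $k$ *low* if it is at most $s/2$, and *high* if it is at least $3s/2$. Define functions of this load by
$$(u_1,u_2)=\begin{cases}(1,\frac12)&\text{if it is low,}\\(\frac12,1)&\text{if it is high,}\\(0,0)&\text{otherwise.}\end{cases}$$
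A *flexible* member of team $j$ pays $\alpha(1-u_j)$, plus $1/2$ if her action is outside $\{k,K\}$. The *state* of $k$ records the types of its two teams. For example, $(K,*)$ means that team 1 is committed to $K$ and team 2 is flexible.

*Committing a team.* Suppose $G'$ is obtained from $G$ by committing one flexible member of team $j$ to $k$ or to $K$. By Observation 2,
$$\alpha(1-E_Gu_j)\le\alpha(1-E_{G'}u_j)+\epsilon/2+\epsilon .$$
Apply this to the $s$ members in turn. If $G'$ is obtained by committing the whole team, then
$$E_Gu_j\ge E_{G'}u_j-\rho,\qquad\text{where }\rho=2\kappa/\alpha. \tag{5}$$

*Finding a conflict that is not masked.* Say that a committed player *strays* if she leaves her action, and that a flexible player strays if she leaves her pair $\{k,K\}$. By Observation 2(i), the latter has probability at most $2\alpha+2\epsilon$.

Choose the state of each $k\le r$ independently and uniformly from $\{(K,K),(K,*)\}$. In every resulting game, the expected number of strays is at most $2\epsilon n+2\alpha sr$. By averaging, we can fix one $k$ and the states of all the other actions so that, in each of these two states of $k$, the expected number of strays on $k$ is at most
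$$4\epsilon n/r+4\alpha s\le(16\kappa+4\alpha)s .$$
From now on we index games by the state of $k$. Put $\delta=32\kappa+8\alpha$. Markov's inequality for the number of strays on $k$ gives
$$P_{(K,K)}(\text{low})\ge1-\delta,\qquad P_{(K,*)}(\text{high})\le\delta .$$
Markov's inequality for the number of committed players who leave $k$ gives
$$P_{(k,k)}(\text{high})\ge1-4\epsilon\ge1-\delta,\qquad P_{(*,k)}(\text{low})\le2\epsilon\le\delta .$$

*The conflict.* By (5), $E_{(K,*)}u_2\ge(1-\delta)/2-\rho$. Since $P_{(K,*)}(\text{high})\le\delta$, it follows that
$$P_{(K,*)}(\text{low})\ge1-3\delta-2\rho .$$
Applying (5) to team 1 now gives $E_{(*,*)}u_1\ge1-3\delta-3\rho$. The same argument through the states $(k,k)$ and $(*,k)$, with the teams exchanged, gives $E_{(*,*)}u_2\ge1-3\delta-3\rho$.

But $u_1+u_2\le3/2$ always. Hence $1/12\le\delta+\rho=432\kappa+1/25$, so $\kappa\ge10^{-4}$. Finally, $\epsilon=\kappa/s\ge10^{-4}\sqrt{r/n}$.

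(ii) Assign disjoint pairs of players to the resources $k\le r$. Here a *flexible* member of pair $k$ pays 0 when alone on $k$, pays $1/2$ on $K$, and pays 1 otherwise. All these cost functions are allowed in $\mathcal P$.

Consider games in which each pair has one flexible member and one member committed to the pair's resource. A flexible player is then alone on that resource with probability at most $\epsilon$. Her expected cost is at least $\frac12+\frac12P(\text{she is not on }K)-\epsilon$, and by Observation 2(i) it is at most $\frac12+\epsilon$. So she leaves $K$ with probability at most $4\epsilon$.

Call a player on a resource $k\le r$ an *intruder* unless she is committed to it. The expected total number of intruders is at most $4\epsilon n$. Choose the committed member of each pair independently and uniformly. By averaging, we can fix one $k$ and the types in all other pairs so that $\varphi_1+\varphi_2\le8\epsilon n/r$. Here $\varphi_j$ is the expected number of intruders on $k$ when member $j$ is the committed one.

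Now make both members of pair $k$ flexible. By Observation 2(ii), member $j$ has expected cost at most $2\epsilon+\varphi_j$. They cannot both be alone on $k$, so their costs always sum to at least $1/2$. Thus
$$\tfrac12\le4\epsilon+8\epsilon n/r\le10\epsilon n/r .\qquad\square$$

Theorems 1 and 2 leave open the exact dependence on $K$ in $\mathcal A$, the exact rate in $\mathcal P$, and the logarithmic factors. Our last result shows that the optimality guarantee of Theorem 1 cannot cover all games, even with a small error per player. The mechanism is that of the anti-folk theorem of Sugaya and Wolitzky (2020).

**Proposition 1** *Let $K=2$, $n\ge200$ and $\epsilon\le1/50$. No learning $\epsilon$-equilibrium $\mathbf f$ in $\mathcal P$ with convergence time $T$ satisfies $\sum_iC^i(G,\mathbf f,T)\le S(G)+\epsilon n$ for all $G\in\mathcal P$.*

*Proof.* Suppose one does. In $G$, let every player have $c_1(l)=l/n$ and $c_2(l)=1$. If a fraction $x$ uses resource 1, the cost per player is $3/4+(x-1/2)^2$. So some player $j$ has $E_G\,c^j\ge3/4$.

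Obtain $G'$ by committing $j$ to resource 1. This changes the cost per player of each profile by at most $1/n$. Near-optimality in $G'$ gives $E_{G'}(x-1/2)^2\le\epsilon+3/n$, and so $E_{G'}x<0.69$. In $G'$ player $j$ leaves resource 1 with probability at most $\epsilon$. Observation 2(ii) now yields $E_G\,c^j<0.69+2\epsilon<3/4$, a contradiction. $\square$
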